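\documentclass{article}
\usepackage{amsthm,amssymb,amsmath,fullpage,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Exp}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ve}[2]{\langle #1,#2\rangle}

\title{Polynomial lower bounds on the expected error of restarted accelerated coordinate descent without a function value test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a quadratic error bound on sublevel sets, the restarted accelerated coordinate descent method (APPROX) converges linearly in expectation, provided that runs which increase the objective are rejected. Fercoq and Qu left open whether this test can be dropped. We show that it cannot.

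Consider any Lasso problem in which each column is a linear combination of the others and each solution has at least two nonzero entries. Start at the origin, draw one coordinate uniformly per iteration, and use any deterministic restart periods $K_r$ above a problem dependent threshold. Without the test, the expected error is bounded below by a negative power of the number of iterations. For every large $n$, we give an example with $n$ variables where it is at least of order $(\sum_r K_r^2)^{-1-2/n}$. This nearly matches an upper bound of order $(\sum_r K_r^2)^{-1}$ that needs no error bound at all. In the same setting, $J$ equally spaced tests in $N$ iterations reduce the logarithm of the expected error by $\Theta(J\log(N/J))$.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Let $F=f+\psi$ be a convex function on $\R^n$, with $f$ smooth and $\psi$ separable. Accelerated coordinate descent~\cite{Nes12} and its proximal version APPROX~\cite{FR15} minimize $F$ with an expected error $O(1/k^2)$ after $k$ iterations. Many objectives, including that of the Lasso, also grow quadratically away from their minimizers on every sublevel set. Restarting is the standard way to turn this local error bound into a linear rate.

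For deterministic accelerated gradient methods, the iterates remain in the initial sublevel set and plain restarts suffice~\cite{FQ17}. A run of APPROX, however, may leave that set. Fercoq and Qu~\cite{FQ18} therefore compare function values at each restart and discard the run if the objective has increased. With this test, they obtain a linear rate for a constant period. When the error bound constant is unknown, their variable periods lose only a $\log\log(1/\epsilon)$ factor as $\epsilon\to0$. They leave open whether the method without the test has the same guarantee~\cite[Remark~3]{FQ18}.

No test is needed under strong convexity~\cite{FQ18}. Li and Lin~\cite{LL20} obtained a linear rate for any period under a \emph{global} error bound. Neither result covers a Lasso problem with more variables than observations, because its objective grows only linearly along the kernel of the data matrix. The restart scheme of~\cite{FQ18} has since been carried over to other problems~\cite{NF19,TNL23,CN24}, and a general theory of randomized methods under local error bounds is available for monotone algorithms~\cite{YJLY26}. To our knowledge, the question has remained unanswered.

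Our answer relies on the fact that products of random matrices can produce power law tails even when they typically contract. This goes back to Kesten~\cite{Kes73} and Goldie~\cite{Gol91}. It has been used to explain heavy tails in stochastic gradient methods~\cite{GSZ21,HM21}, and conditions for moment stability of stochastic Nesterov iterations are given in~\cite{Wu26}. In those works the noise persists and the iterates approach a stationary law. Here the error tends to zero geometrically with probability one, and the slow rate in expectation comes from rare excursions. Reaching a distance $D$ takes only $O(\log D)$ unlucky iterations, while coming back takes a number of iterations polynomial in $D$.

\subsection{Contributions}

We study APPROX with one uniformly drawn coordinate per iteration and deterministic restart periods $K_0,K_1,\dots$ Write $S_R=K_0^2+\dots+K_{R-1}^2$. Our lower bounds concern Lasso problems in which every column is a linear combination of the others and no solution has fewer than two nonzero entries. The method starts at the origin with its standard step sizes. The running averages of the periods must be at least a threshold $\bar K$ that depends on the problem.

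\begin{enumerate}
\item On \emph{every} such problem, the method without the test does not converge linearly in expectation. Its expected error is at least a negative power of $S_R$, and so is the probability that its output is worse than the starting point (Theorem~\ref{th:lower}). This answers the question of~\cite{FQ18} in the negative.

\item Without the test, the expected error is $O(1/S_R)$ on all convex problems (Theorem~\ref{th:upper}). For every large $n$ we give a $2\times n$ Lasso problem on which it is $\Omega(S_R^{-1-2/n})$ (Theorem~\ref{th:sharp}). On this example, a long constant period is asymptotically slower in expectation than both plain coordinate descent and APPROX without restart.

\item Suppose that tests are made after blocks of $L_0,\dots,L_{J-1}$ iterations, and that each block satisfies the condition on the periods. Then the logarithm of the expected error decreases by $\Theta(\sum_j\log L_j)$ (Theorem~\ref{th:tests}). Hence a linear rate requires a number of tests proportional to the number of iterations. Moreover, for $K_0\ge\bar K$, the $\log\log(1/\epsilon)$ factor of the variable restart scheme of~\cite{FQ18} is incurred on each of these problems.
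\end{enumerate}

Some threshold on the periods is unavoidable, since period $1$ gives plain coordinate descent. Our constants come from compactness arguments and $\bar K$ may be large. The results limit what can be guaranteed in expectation and do not describe a typical run.

Section~\ref{sec:setting} presents the setting and Section~\ref{sec:upper} the upper bound. We prove the general lower bound in Section~\ref{sec:lower} and sharpen its exponent in Section~\ref{sec:sharp}. Section~\ref{sec:tests} treats infrequent tests.

\section{Problems, assumptions and algorithms}\label{sec:setting}

\subsection{Problems and assumptions}

Let $n\geq2$ and $F=f+\psi$, where $\psi(x)=\sum_i\psi^i(x^i)$ is proper, closed and convex. The function $f$ is convex and differentiable, and $\nabla_if$ is $v_i$-Lipschitz in the $i$th coordinate, with $v_i>0$. We assume that the set $\cX^*$ of minimizers is nonempty and write $F^*$ for the optimal value. The Euclidean norm is $\|\cdot\|$, we set $\|x\|_v^2=\sum_iv_i(x^i)^2$, and $\dist_v$ is the associated distance.

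\begin{ass}[Local error bound]\label{ass:eb}
For each sublevel set of $F$, there is $\mu>0$ such that $F(x)-F^*\geq\frac\mu2\dist_v(x,\cX^*)^2$ on this set.
\end{ass}

Our lower bounds are for the Lasso, which satisfies Assumption~\ref{ass:eb}~\cite{BNPS17}. We write it as
\begin{equation}\label{eq:lasso}
F(x)=\frac12\|Ax-b\|^2+\sum_{i=1}^n\lambda_i|x^i|,
\end{equation}
where the columns $a_1,\dots,a_n$ of $A\in\R^{m\times n}$ have unit norm, $v_i=1$ and $\lambda_i>0$. A Lasso problem with arbitrary nonzero columns and the standard choice $v_i=\|a_i\|^2$ takes this form after a rescaling of the variables, under which APPROX is invariant.

We number the variables so that $\lambda_1=\min_i\lambda_i$, and we set $\lambda=\max_i\lambda_i$. Projecting $b$ on the range of $A$ only shifts $F$ by a constant, so we also assume that $A$ has rank $m$.

\begin{ass}\label{ass:lasso}
In problem~\eqref{eq:lasso},
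\begin{enumerate}
\item[(i)] every column of $A$ is a linear combination of the other columns;
\item[(ii)] every minimizer of $F$ has at least two nonzero entries.
\end{enumerate}
\end{ass}

Condition (i) holds whenever $m<n$ and the columns are in general position. Condition (ii) is used through the following lemma.

\begin{lemma}\label{l:xhat}
Under Assumption~\ref{ass:lasso}, let $\hat x$ be the minimizer of $F$ on the line $\R e_1$. There is an index $j$ such that $|\nabla_jf(\hat x)|>\lambda_j$ and $a_j\neq\pm a_1$. In particular $m\geq2$.
\end{lemma}
\begin{proof}
As $\hat x\notin\cX^*$ and $\psi$ is separable, the optimality condition fails for some coordinate $j\neq1$. Since $\hat x^j=0$, we get $|\nabla_jf(\hat x)|>\lambda_j\geq\lambda_1\geq|\nabla_1f(\hat x)|$. This excludes $a_j=\pm a_1$.
\end{proof}

\subsection{APPROX and its properties}

Algorithm~\ref{alg:approx} is the serial version of APPROX. We use the notation $\omega(\theta)=(\sqrt{\theta^2+4}-\theta)/2$.

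\begin{algorithm}[h]
\caption{APPROX$(x_0,K)$~\cite{FR15}}\label{alg:approx}
\begin{algorithmic}
\STATE $\theta_0=1/n$, $z_0=x_0$
\FOR{$k=0,\dots,K-1$}
\STATE $y_k=(1-\theta_k)x_k+\theta_kz_k$
\STATE Draw $i$ uniformly in $\{1,\dots,n\}$, independently of the past
\STATE $z_{k+1}^i=\arg\min_{z\in\R}\big\{\nabla_if(y_k)z+\frac{n\theta_kv_i}2(z-z_k^i)^2+\psi^i(z)\big\}$, and $z_{k+1}^j=z_k^j$ for $j\ne i$
\STATE $x_{k+1}=y_k+n\theta_k(z_{k+1}-z_k)$, \quad $\theta_{k+1}=\omega(\theta_k)\theta_k$
\ENDFOR
\RETURN $x_K$
\end{algorithmic}
\end{algorithm}

From $1/\theta_{k+1}=\frac12+\sqrt{1/4+1/\theta_k^2}$ we obtain
\begin{equation}\label{eq:theta}
n+\frac k2\leq\frac1{\theta_k}\leq n+k,\qquad\frac{1-\theta_{k+1}}{\theta_{k+1}^2}=\frac1{\theta_k^2}.
\end{equation}

\begin{lemma}[{\cite[Lemma~2]{FR15}}]\label{l:convex}
Unrolling the recursion $x_{k+1}=(1-\theta_k)x_k+\theta_kz_k+n\theta_k(z_{k+1}-z_k)$ gives $x_k=\sum_{l=0}^k\gamma_k^lz_l$. The weights $\gamma_k^l$ are deterministic, nonnegative and sum to one, and $\gamma_k^k=n\theta_{k-1}$ for $k\geq1$.
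\end{lemma}

The next inequality is proved in~\cite{FR15} for $u\in\cX^*$. Their argument works for any $u$, as we check in the appendix.

\begin{proposition}\label{prop:basic}
Let $k\geq1$, $q=n\theta_{k-1}$ and $x_0,u\in\dom\psi$. Then
\[
\Exp[F(x_k)-F(u)]+\frac{q^2}2\Exp\|z_k-u\|_v^2\leq q^2\Big(\big(1-\tfrac1n\big)(F(x_0)-F(u))+\frac12\|x_0-u\|_v^2\Big).
\]
\end{proposition}

\subsection{Restarted APPROX}

A \emph{schedule} is a deterministic sequence, finite or infinite, of positive integers $K_0,K_1,\dots$ We set
\[
N_r=\sum_{j<r}K_j,\qquad S_r=\sum_{j<r}K_j^2,
\]
so that $N_r\leq S_r\leq N_r^2$. The schedule is \emph{$\bar K$-long} if $N_r\geq\bar Kr$ for all $r$. This holds in particular when all periods are at least $\bar K$.

In the \emph{variable schedule} of~\cite{FQ18}, $K_r/K_0$ is the largest power of two that divides $r+1$. Counting the periods of each length gives
\begin{equation}\label{eq:ruler}
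N_{2^I}=(I+2)2^{I-1}K_0,\qquad\prod_{r<2^I}K_r\leq(2K_0)^{2^I}.
\end{equation}

Algorithm~\ref{alg:plain} restarts without looking at function values. Algorithm~\ref{alg:test} makes a test after each block of runs. When every block consists of a single run, it is the method analysed in~\cite{FQ18} under Assumption~\ref{ass:eb}.

\begin{algorithm}[h]
\caption{Restarted APPROX without test}\label{alg:plain}
\begin{algorithmic}
\STATE Input: $\bar x_0=x_0\in\dom\psi$ and a schedule $K_0,\dots,K_{R-1}$
\FOR{$r=0,\dots,R-1$}
\STATE $\bar x_{r+1}=\mathrm{APPROX}(\bar x_r,K_r)$
\ENDFOR
\RETURN $\bar x_R$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[h]
\caption{Restarted APPROX with $J$ tests}\label{alg:test}
\begin{algorithmic}
\STATE Input: $\tilde x_0=x_0\in\dom\psi$ and nonempty finite schedules $\mathcal K_0,\dots,\mathcal K_{J-1}$
\FOR{$j=0,\dots,J-1$}
\STATE Let $\bar x$ be the output of Algorithm~\ref{alg:plain} started at $\tilde x_j$ with the schedule $\mathcal K_j$
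\STATE $\tilde x_{j+1}=\bar x$ if $F(\bar x)\leq F(\tilde x_j)$, and $\tilde x_{j+1}=\tilde x_j$ otherwise
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence without the test}\label{sec:upper}

We first establish the rate against which the lower bounds will be measured. Fix $x_*\in\cX^*$ and let
\[
\Delta(x)=\big(1-\tfrac1n\big)(F(x)-F^*)+\tfrac12\|x-x_*\|_v^2 .
\]
The proof treats a whole run as one proximal step and then follows the usual analysis of the proximal gradient method~\cite{Nes13}.

\begin{theorem}\label{th:upper}
For every schedule and every $R\geq1$, Algorithm~\ref{alg:plain} satisfies
\[
\Exp[\Delta(\bar x_R)]\leq\Delta(x_0),\qquad\Exp[F(\bar x_R)-F^*]\leq\frac{16n^2\Delta(x_0)}{S_R}.
\]
No error bound is assumed.
\end{theorem}
\begin{proof}
Consider one run of length $K$. Let $q=n\theta_{K-1}\leq1$ and $a=(1-1/n)q^2$. Proposition~\ref{prop:basic} with $u=x_*$ gives $\frac12\Exp\|z_l-x_*\|_v^2\leq\Delta(x_0)$ for all $l$, and
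\begin{equation}\label{eq:last}
\tfrac12\Exp\|z_K-x_*\|_v^2\leq\Delta(x_0)-q^{-2}\Exp[F(x_K)-F^*].
\end{equation}
By Lemma~\ref{l:convex}, $\frac12\Exp\|x_K-x_*\|_v^2\leq\Delta(x_0)-q^{-1}\Exp[F(x_K)-F^*]$. Hence $\Exp[\Delta(x_K)]\leq\Delta(x_0)$. Thus $\Delta(\bar x_r)$ is a supermartingale, which proves the first claim.

Next, take $u=x_0+\sigma(x_*-x_0)$ with $\sigma\in[0,1]$. By convexity,
\begin{equation}\label{eq:sigma}
\Exp[F(x_K)-F^*]\leq(1-(1-a)\sigma)(F(x_0)-F^*)+\frac{q^2\sigma^2}2\|x_0-x_*\|_v^2 .
\end{equation}
Let $\delta_r=\Exp[F(\bar x_r)-F^*]$ and $\Delta_0=\Delta(\bar x_0)$. Applied to run $r$, inequalities~\eqref{eq:last} and~\eqref{eq:sigma} give
\[
\delta_{r+1}\leq q^2\Delta_0,\qquad\delta_{r+1}\leq(1-(1-a)\sigma)\delta_r+q^2\sigma^2\Delta_0 .
\]
The choice $\sigma=0$ shows that $\delta_{r+1}\leq\delta_r$. We may assume that $\delta_R>0$. The choice $\sigma=(1-a)\delta_{r+1}/(2q^2\Delta_0)\leq1$ then yields
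\[
\delta_{r+1}\leq\delta_r-\frac{(1-a)^2}{4q^2\Delta_0}\delta_r\delta_{r+1}.
\]
By~\eqref{eq:theta}, $(1-a)/q\geq1/q-1+1/n\geq K_r/(2n)$. Therefore $1/\delta_{r+1}\geq1/\delta_r+K_r^2/(16n^2\Delta_0)$, and we sum over $r$.
\end{proof}

\begin{remark}\label{rem:as}
Under Assumption~\ref{ass:eb}, $F(\bar x_r)-F^*$ tends to zero geometrically in $r$ almost surely. Indeed, the supermartingale $\Delta(\bar x_r)$ is almost surely bounded, so one of the events $E_M=\{\sup_rF(\bar x_r)\leq F^*+M\}$, $M\in\mathbb N$, occurs. Let $\mu$ be the error bound constant on the corresponding sublevel set. Apply~\eqref{eq:sigma} with $x_*$ the minimizer nearest to the start of the run. A run started in this set contracts the expected error by the factor $\alpha=\min_{\sigma\in[0,1]}(1-\sigma/n+\sigma^2/\mu)<1$. So $\Exp[(F(\bar x_r)-F^*)1_{E_M}]\leq M\alpha^r$, and $\sum_r\alpha^{-r/2}(F(\bar x_r)-F^*)$ is almost surely finite on $E_M$.
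\end{remark}

\section{Polynomial lower bound on the Lasso}\label{sec:lower}

Assumption~\ref{ass:lasso} holds throughout this section. We show that the residual can become large quickly. We then show that this pushes the iterate far along $\ker A$, from where it returns slowly.

\subsection{The residual as a product of random matrices}

We count the iterations of Algorithm~\ref{alg:plain} by $t=N_r+k$ with $0\leq k<K_r$. The index drawn at time $t$ is $i_t$, and $\cF_t$ is generated by $i_0,\dots,i_{t-1}$. With $x_k,y_k,z_k$ the iterates of run $r$, define
\[
\rho_t=Ax_k-b,\qquad w_t=\theta_kA(z_k-x_k),\qquad\eta_t=\rho_t+w_t=Ay_k-b,\qquad s_t=(\rho_t,w_t).
\]
By optimality of the proximal step, there is an $\cF_t$-measurable vector $\xi_t\in[-\lambda,\lambda]^n$ such that, when $i_t=i$,
\begin{equation}\label{eq:step}
z_{k+1}=z_k-\frac{\ve{a_i}{\eta_t}+\xi_t^i}{n\theta_k}e_i,\qquad x_{k+1}=y_k-(\ve{a_i}{\eta_t}+\xi_t^i)e_i .
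\end{equation}
Let $P_i=a_ia_i^\top$ and $Q_i=I-P_i$. For $s=(\rho,w)\in\R^{2m}$ and $\eta=\rho+w$, set
\[
M_i(\theta)s=\Big(Q_i\eta,\ \omega(\theta)\big[(1-\theta)w-(\tfrac1n-\theta)P_i\eta\big]\Big),\qquad Zs=(\rho,0).
\]
The map $Z$ is the effect of a restart. Multiplying~\eqref{eq:step} by $A$, we find
\begin{equation}\label{eq:dyn}
s_{t+1}=\begin{cases}M_{i_t}(\theta_k)s_t+d_t&\text{if }k<K_r-1,\\ ZM_{i_t}(\theta_k)s_t+d_t&\text{if }k=K_r-1,\end{cases}\qquad\|d_t\|\leq2\lambda ,
\end{equation}
as well as $\|\rho_{t+1}\|\leq\|\eta_t\|+\lambda$.

Late in a run, $\theta_k$ is small and $M_i(\theta_k)$ is close to $M_i:=M_i(0)$, which is given by
\[
M_is=(Q_i\eta,\ w-\tfrac1nP_i\eta).
\]
For $p\geq2$, we say that $A$ is \emph{$p$-expanding} if there is $T\geq1$ such that
\begin{equation}\label{eq:expanding}
\Exp\|M_{i_T}\cdots M_{i_1}s\|^p>\|s\|^p\qquad\text{for all }s\neq0,
\end{equation}
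where the indices are independent and uniform. This is a version, uniform in $s$, of the condition that the $p$-radius~\cite{Pro97} of the matrices $M_i$ exceeds one.

\begin{lemma}\label{l:expanding}
The matrix $A$ is $p$-expanding for some finite $p$.
\end{lemma}
\begin{proof}
Suppose that $w=\frac1nP_j\eta$ for all $j$. Since $m\geq2$, the vector $w$ lies on two different lines, so $w=0$. Then $P_j\eta=0$ for all $j$, so $\eta=0$ and $s=0$.

Thus for $s\neq0$ there is $j$ such that $(\rho',w')=M_js$ has $w'\neq0$, and then there is $i$ with $Q_iw'\neq0$. By compactness, there is $c>0$ such that for every unit vector $s$ we can choose $i$ and $j$ with $\|Q_iw'\|\geq c$.

Each application of $M_i$ leaves $Q_iw$ unchanged and adds it to $Q_i\rho$. As $\|\rho'\|\leq2$, we get
\[
\|M_i^{T-1}M_js\|\geq(T-1)c-2\geq2\qquad\text{for }T=\lceil4/c\rceil+1 .
\]
The expectation in~\eqref{eq:expanding} is therefore at least $n^{-T}2^p$, which exceeds one when $p>T\log_2n$.
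\end{proof}

The first iterations of a run, and the restart itself, reduce the $p$th moment by at most a constant factor. They cannot offset the expansion when the periods are long on average. This leads to the following estimate, whose proof is in the appendix.

\begin{proposition}[Fast escape]\label{prop:escape}
Let $A$ be $p$-expanding. There are constants $\bar K_0$ and $C$ such that, for $x_0\in\{0,\hat x\}$, every infinite $\bar K_0$-long schedule and every $D\geq C$,
\[
\Prob\big(\|\eta_t\|\geq D\text{ for some }t\leq C\ln D\big)\geq D^{-p}/C .
\]
\end{proposition}

\subsection{Slow return along the kernel}

\begin{theorem}\label{th:lower}
Suppose that Assumption~\ref{ass:lasso} holds, and let $p$ be such that $A$ is $p$-expanding. There are constants $\bar K$ and $c>0$, depending only on the problem and on $p$, with the following property. For $x_0\in\{0,\hat x\}$, every $R\geq1$ and every $\bar K$-long schedule $K_0,\dots,K_{R-1}$, Algorithm~\ref{alg:plain} satisfies
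\begin{equation}\label{eq:main}
\Exp[F(\bar x_R)-F^*]\geq c\,S_R^{1-p},\qquad\Prob\big(F(\bar x_R)>F(x_0)\big)\geq c\,S_R^{2-2p}.
\end{equation}
\end{theorem}
\begin{proof}
Let $\Pi$ be the orthogonal projector on $\ker A$. Set
\[
\nu_1=\min_i\|\Pi e_i\|,\qquad\nu_2=\min_{\|\eta\|=1}\max_i|\ve{a_i}\eta| .
\]
We have $\nu_1>0$ by Assumption~\ref{ass:lasso}(i), and $\nu_2>0$ because $A$ has rank $m$.

\medskip
\emph{Step 1: A process with small drift.}
For $t=N_r+k$ with $0\leq k\leq K_r$, let
\[
\beta_k=\prod_{l=k}^{K_r-1}(1-\theta_l),\qquad\zeta_t=\Pi\big(\beta_kx_k+(1-\beta_k)z_k\big).
\]
At a restart time $t=N_r$, both adjacent runs give $\zeta_t=\Pi\bar x_r$, so $\zeta_t$ is well defined. Since $\beta_k=(1-\theta_k)\beta_{k+1}$, equation~\eqref{eq:step} gives
\begin{equation}\label{eq:zeta}
\zeta_{t+1}-\zeta_t=-\alpha_t\big(\ve{a_{i_t}}{\eta_t}+\xi_t^{i_t}\big)\Pi e_{i_t},\qquad\alpha_t=\beta_{k+1}+\frac{1-\beta_{k+1}}{n\theta_k}.
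\end{equation}
By~\eqref{eq:theta}, $1\leq\alpha_t\leq1+k/n\leq K_r$. As $\Pi A^\top=0$, we have
\[
\Exp[\zeta_{t+1}-\zeta_t\mid\cF_t]=-\frac{\alpha_t}n\Pi\xi_t,
\]
and this vector has norm at most $\lambda K_r$. Hence, for every stopping time $\sigma$,
\begin{equation}\label{eq:drift}
\big\|\Exp[\Pi\bar x_R\mid\cF_\sigma]-\zeta_\sigma\big\|\leq\lambda S_R\qquad\text{on }\{\sigma\leq N_R\}.
\end{equation}

\emph{Step 2: A large jump.}
Let $\Lambda=F(x_0)/\lambda_1$, and let $C$ be as in Proposition~\ref{prop:escape}. Define
\[
C'=\max\Big\{C,\ \frac{2\lambda}{\nu_2},\ \frac{4(\lambda+\Lambda+1)}{\nu_1\nu_2}\Big\},\qquad D=C'S_R,\qquad H=\frac{\nu_1\nu_2D}4 .
\]
Choose an integer $\bar K\geq\bar K_0$ such that $C\ln(C'N^2)+1\leq N$ for all $N\geq\bar K$. Then $C\ln D+1\leq N_R$. Extend the schedule by periods equal to $\bar K$, and let $\tau$ be the first time at which $\|\eta_t\|\geq D$. Proposition~\ref{prop:escape} gives $\Prob(\tau\leq N_R-1)\geq D^{-p}/C$.

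Given $\cF_\tau$, with probability at least $1/n$ we have $|\ve{a_{i_\tau}}{\eta_\tau}|\geq\nu_2D$. In that case~\eqref{eq:zeta} shows that
\[
\|\zeta_{\tau+1}-\zeta_\tau\|\geq\nu_1(\nu_2D-\lambda)\geq2H .
\]
Consequently, the first time $\sigma$ at which $\|\zeta_t\|\geq H$ satisfies $\Prob(\sigma\leq N_R)\geq D^{-p}/(Cn)$.

\medskip
\emph{Step 3: Conclusion.}
On $\{\sigma\leq N_R\}$, inequality~\eqref{eq:drift} gives $\Exp[\|\bar x_R\|\mid\cF_\sigma]\geq H-\lambda S_R\geq\Lambda+S_R$. Therefore
\[
\Exp\big[(\|\bar x_R\|-\Lambda)_+\big]\geq S_R\,\Prob(\sigma\leq N_R)\geq\frac{S_R^{1-p}}{Cn(C')^p}.
\]
Since $F(x)\geq\lambda_1\|x\|$, we have
\[
F(x)-F^*\geq(F(x)-F(x_0))_+\geq\lambda_1(\|x\|-\Lambda)_+ .
\]
This proves the first bound. The Cauchy--Schwarz inequality also gives
\[
\Prob\big(F(\bar x_R)>F(x_0)\big)\geq\Prob(\|\bar x_R\|>\Lambda)\geq\frac{\big(\Exp[(\|\bar x_R\|-\Lambda)_+]\big)^2}{\Exp\|\bar x_R\|^2}.
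\]
By Theorem~\ref{th:upper}, the denominator is at most $2\|x_*\|^2+4\Delta(x_0)$. The second bound follows.
\end{proof}

Since $S_R\leq N_R^2$, both bounds in~\eqref{eq:main} are polynomial in the number of iterations. It is enough that the periods be long on average in the limit.

\begin{corollary}\label{cor:avg}
In the setting of Theorem~\ref{th:lower}, let $x_0=0$ and $\liminf_rN_r/r>\bar K$. Then~\eqref{eq:main} holds for all large $R$, with a constant $c$ that also depends on the schedule. This applies to the variable schedule for every $K_0\geq1$.
\end{corollary}
\begin{proof}
The sequence $N_r-\bar Kr$ tends to $+\infty$, so it attains its minimum at some $r_0$. The schedule $K_{r_0},K_{r_0+1},\dots$ is then $\bar K$-long.

With probability $n^{-N_{r_0}}$, only the index $1$ is drawn before time $N_{r_0}$. The first such draw leads to $x=z=\hat x$. The following ones leave this state unchanged, by optimality of $\hat x$ on its line. On this event $\bar x_{r_0}\in\{0,\hat x\}$, and we apply Theorem~\ref{th:lower} from there. For the variable schedule, $N_r/r\to\infty$ by~\eqref{eq:ruler}.
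\end{proof}

\begin{remark}
For weak regularization, Theorem~\ref{th:lower} covers the period $K^*$ of order $n/\sqrt\mu$ recommended in~\cite{FQ18}, where $\mu$ is the error bound constant on $\{F\leq F(0)\}$. To see this, fix $A$ and the weights. Let $\|b\|\to\infty$ along a direction that is parallel to no column. Then $F^*=O(\|b\|)$, whereas $F=\Omega(\|b\|^2)$ on the coordinate axes, so Assumption~\ref{ass:lasso}(ii) eventually holds.

For $x_0=0$, Step~2 in the proof of Proposition~\ref{prop:escape} can be skipped because $\|s_0\|=\|b\|$ is large. The proposition then holds for $D\geq\max(C,\|b\|)$, with $\bar K_0$ and $C$ independent of $b$. As $C'=\Theta(\|b\|^2)$, we can take $\bar K=O(\ln\|b\|)$.

On the other hand, $\cX^*$ lies in a ball of radius $O(\|b\|)$. The set $\{F\leq F(0)\}$ extends from $\cX^*$ to a distance of order $\|b\|^2$ along $\ker A$. Hence $\mu=O(\|b\|^{-2})$ and $K^*=\Omega(\|b\|)$, which eventually exceeds $\bar K$.
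\end{remark}

\section{A nearly optimal exponent}\label{sec:sharp}

We now construct a $p$-expanding matrix with $p$ close to $2$. The mechanism is visible on a column that is orthogonal to all the others. Just after this column is drawn, the corresponding component of $\rho$ is zero. If it is next drawn $G$ iterations later, the matrices $M_i$ multiply the corresponding component of $w$ by $1-G/n$. This factor contracts in mean square, but only barely.

\begin{lemma}\label{l:geom}
Let $\Prob(G=g)=\frac1n(1-\frac1n)^{g-1}$ for $g\geq1$, and let $X_n=|1-G/n|$. Then $\Exp[X_n^2]=1-1/n$, while $\Exp[X_n^{2+2/n}]>1$ for all large $n$.
\end{lemma}
\begin{proof}
The variable $G$ has mean $n$ and variance $n^2-n$, which gives the first claim. Moreover $G/n$ converges in law to a standard exponential variable. The function $t\mapsto t^2\ln t$ is continuous and bounded below on $[0,\infty)$, so
\[
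\liminf_n\Exp[X_n^2\ln X_n]\geq\frac1e\Big(\int_0^\infty t^2e^{-t}\ln t\,dt+\int_0^1t^2e^t\ln t\,dt\Big)\geq\frac1e\Big(3-2\gamma_E-\frac e9\Big)>\frac12 .
\]
Here the first integral is $\Gamma'(3)$, and $\gamma_E<0.58$ is Euler's constant. We conclude with the inequality $t^{2+2/n}\geq t^2+\frac2nt^2\ln t$.
\end{proof}

Let $A_\varepsilon\in\R^{2\times n}$ be the matrix with columns
\[
a_1=(1,0),\qquad a_2=\dots=a_{n-1}=(0,1),\qquad a_n=(\sin\varepsilon,\cos\varepsilon).
\]

\begin{proposition}\label{prop:sharp}
Let $n$ be large enough and $p=2+2/n$. Then $A_\varepsilon$ is $p$-expanding for all sufficiently small $\varepsilon>0$.
\end{proposition}
\begin{proof}
Take $n\geq10$ for which Lemma~\ref{l:geom} holds. Split $s$ into $s^1=(\rho^1,w^1)$ and $s^2=(\rho^2,w^2)$. On $\R^2$, consider the maps
\[
U(\rho,w)=\Big(0,\ w-\frac{\rho+w}n\Big),\qquad V(\rho,w)=(\rho+w,\ w).
\]
For $\varepsilon=0$ we have $M_1s=(Us^1,Vs^2)$, and $M_is=(Vs^1,Us^2)$ for $i\geq2$.

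\medskip
\emph{Step 1: The first component expands.}
Choose $\gamma>1$ such that $\Exp[\gamma^{-G}X_n^p]\geq1$, and let
\[
\phi(\rho,w)=\Exp\Big[\gamma^{-G}\Big|w-\frac{\rho+Gw}n\Big|^p\Big].
\]
This function is continuous, homogeneous of degree $p$ and positive away from the origin. It also satisfies $\phi(0,w)\geq|w|^p$. Distinguishing the cases $G=1$ and $G>1$, we get
\[
\gamma\phi(\rho,w)=\frac1n\Big|w-\frac{\rho+w}n\Big|^p+\Big(1-\frac1n\Big)\phi(\rho+w,w).
\]
Hence $\frac1n\phi\circ U+(1-\frac1n)\phi\circ V\geq\gamma\phi$.

\medskip
\emph{Step 2: The second component does not expand.}
Let $\chi(\rho,w)=(|w|+2|\rho|/n)^p$. The triangle inequality gives $\chi\circ U\leq(1-\frac1n)^p\chi$ and $\chi\circ V\leq(1+\frac2n)^p\chi$. Since $2\leq p\leq3$ and $n\geq10$,
\[
\Big(1-\frac1n\Big)\chi\circ U+\frac1n\chi\circ V\leq\Big(\Big(1-\frac1n\Big)^3+\frac{1.728}n\Big)\chi\leq\chi .
\]

\emph{Step 3: Perturbation.}
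Let $h(s)=\phi(s^1)-\chi(s^2)$ and $\bar\gamma=(1+\gamma)/2$. For $\varepsilon=0$ and $s\neq0$, Steps 1 and 2 give
\[
\frac1n\sum_ih(M_is)-\bar\gamma h(s)\geq\frac{\gamma-1}2\big(\phi(s^1)+\chi(s^2)\big)>0 .
\]
By continuity and compactness, the left side remains positive on the unit sphere for small $\varepsilon\in(0,\pi/2)$. Fix such an $\varepsilon$, and a constant $C_h$ with $h\leq C_h\|\cdot\|^p$. By homogeneity and induction,
\begin{equation}\label{eq:h}
C_h\,\Exp\|M_{i_t}\cdots M_{i_1}s\|^p\geq\Exp[h(M_{i_t}\cdots M_{i_1}s)]\geq\bar\gamma^{\,t}h(s)\qquad\text{for all }s\text{ and }t.
\end{equation}

\emph{Step 4: Every nonzero state can reach $\{h>0\}$.}
If $s^1\neq0$, apply $M_2$ repeatedly. Then $U^ts^2\to0$, while $V^ts^1$ stays away from zero. So $h$ eventually becomes positive.

If $s^1=0$ and $\rho^2+w^2\neq0$, then $M_n$ produces $w^1=-\frac1n(\rho^2+w^2)\sin\varepsilon\cos\varepsilon\neq0$. This leads to the first case. If $s^1=0$ and $\rho^2+w^2=0$, then $w^2\neq0$, and $M_1$ leads to the second case.

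By compactness, there are $\ell$ and $c>0$ such that every unit vector is mapped into $\{h\geq c\}$ by a product of at most $\ell$ matrices. By~\eqref{eq:h}, for $\|s\|=1$ and $T\geq\ell$, the expectation in~\eqref{eq:expanding} is at least $n^{-\ell}c\,\bar\gamma^{\,T-\ell}/C_h$. This exceeds one for large $T$.
\end{proof}

\begin{theorem}\label{th:sharp}
For every large enough $n$, there are a Lasso problem with a $2\times n$ matrix, unit columns and $\psi=\|\cdot\|_1$, and constants $\bar K$ and $c>0$, with the following property. For $x_0=0$, every $R\geq1$ and every $\bar K$-long schedule, Algorithm~\ref{alg:plain} satisfies
\[
\frac c{S_R^{1+2/n}}\leq\Exp[F(\bar x_R)-F^*]\leq\frac{16n^2\Delta(0)}{S_R},\qquad\Prob\big(F(\bar x_R)>F(0)\big)\geq\frac c{S_R^{2+4/n}} .
\]
\end{theorem}
\begin{proof}
Take $A_\varepsilon$ from Proposition~\ref{prop:sharp}. The columns $a_1,a_2,a_n$ are pairwise linearly independent, so Assumption~\ref{ass:lasso}(i) holds. Take $b=(\beta,-\beta)$, which is parallel to no column. Then $F^*=O(\beta)$, while $F=\Omega(\beta^2)$ on the coordinate axes. So Assumption~\ref{ass:lasso}(ii) holds for large $\beta$. It remains to apply Theorems~\ref{th:upper} and~\ref{th:lower}.
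\end{proof}

\begin{remark}
On this problem, after $N$ iterations, plain coordinate descent has an exponentially small expected error, and APPROX without restart has expected error $O(N^{-2})$. For any constant period $K\geq\bar K$, Algorithm~\ref{alg:plain} has expected error $\Omega(N^{-1-2/n})$. For every $\bar K$-long schedule, it has expected error $\Omega(N^{-2-4/n})$.
\end{remark}

\section{Extension to infrequent tests}\label{sec:tests}

The second bound in~\eqref{eq:main} is a lower bound on the probability that a block is rejected. It determines, up to a constant factor, how much each test contributes.

\begin{theorem}\label{th:tests}
Suppose that Assumption~\ref{ass:lasso} holds, and let $p$ be such that $A$ is $p$-expanding. There is $\bar K\geq2$ with the following property. If $x_0=0$ and each schedule $\mathcal K_j$ is $\bar K$-long, with $L_j$ iterations in total, then Algorithm~\ref{alg:test} satisfies
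\[
\frac12\sum_{j<J}\ln L_j\ \leq\ \ln\frac{F(0)-F^*}{\Exp[F(\tilde x_J)-F^*]}\ \leq\ 4p\sum_{j<J}\ln L_j .
\]
\end{theorem}
\begin{proof}
Let $\mu$ be the error bound constant on $\{F\leq F(0)\}$. Increase the constant $\bar K$ of Theorem~\ref{th:lower} so that $\bar K\geq1/c$ and $\sqrt{\bar K}\geq16n^2(1+1/\mu)$.

Given $\tilde x_j=0$, block $j$ is rejected with probability at least $cL_j^{4-4p}\geq L_j^{-4p}$. Hence $\Prob(\tilde x_J=0)\geq\prod_jL_j^{-4p}$, which proves the inequality on the right.

For the other inequality, note that $F(\tilde x_j)\leq F(0)$ always holds. Condition on $\tilde x_j$ and take for $x_*$ its projection on $\cX^*$. Then $\Delta(\tilde x_j)\leq(1+1/\mu)(F(\tilde x_j)-F^*)$. By Theorem~\ref{th:upper}, block $j$ multiplies the expected error by at most $16n^2(1+1/\mu)/L_j\leq L_j^{-1/2}$.
\end{proof}

\begin{corollary}\label{cor:tests}
In the setting of Theorem~\ref{th:tests}, let $N=\sum_{j<J}L_j$.
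\begin{enumerate}
\item[(a)] If $\Exp[F(\tilde x_J)-F^*]\leq e^{-\alpha N}(F(0)-F^*)$ with $\alpha>0$, then $J\geq c'N$, where $c'>0$ depends only on $\alpha/p$.
\item[(b)] With the variable schedule, $K_0\geq\bar K$ and a test at every restart, an expected error $\epsilon$ requires $\Omega\big(\ln(1/\epsilon)\ln\ln(1/\epsilon)\big)$ iterations as $\epsilon\to0$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) By concavity, $\alpha N\leq4pJ\ln(N/J)$. The claim follows because $t\ln(1/t)\to0$ as $t\to0$.

(b) Suppose that the accuracy $\epsilon$ is reached after $J$ runs, with $2^{I-1}<J\leq2^I$. Theorem~\ref{th:tests} and~\eqref{eq:ruler} give $4p\,2^I\ln(2K_0)\geq\ln((F(0)-F^*)/\epsilon)$. Moreover $N\geq N_{2^{I-1}}=(I+1)2^{I-2}K_0$.
\end{proof}

Part (b) matches the dependence on $\epsilon$ in~\cite[Theorem~2]{FQ18}. Table~\ref{tab} collects the rates.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
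\hline
Tests & Periods & Expected error & Result\\
\hline
at every restart & constant, at least $\bar K$ & $\exp(-\Theta(N))$ & \cite{FQ18}, Theorem~\ref{th:tests}\\
at every restart & variable, $K_0\geq\bar K$ & $\exp(-\Theta(N/\ln N))$ & \cite{FQ18}, Corollary~\ref{cor:tests}\\
$J$, equally spaced & $\bar K$-long blocks & $\exp(-\Theta(J\ln(N/J)))$ & Theorem~\ref{th:tests}\\
none & $\bar K$-long & $N^{-\Theta(1)}$ & Theorems~\ref{th:upper} and~\ref{th:lower}\\
\hline
\end{tabular}
\caption{Relative expected error after $N$ iterations from $x_0=0$, on any fixed Lasso problem that satisfies Assumption~\ref{ass:lasso}. The implied constants depend on the problem and, in the first two rows, on $K_0$.}\label{tab}
\end{table}

\appendix

\section{Proofs of Propositions~\ref{prop:basic} and~\ref{prop:escape}}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
We follow~\cite{FR15}. Let $\hat\psi_k=\sum_l\gamma_k^l\psi(z_l)$ and $\hat F_k=f(x_k)+\hat\psi_k$, so that $\hat F_k\geq F(x_k)$ and $\hat F_0=F(x_0)$. Write $\theta=\theta_k$ and $g=\nabla f(y_k)$, and let $\tilde z$ minimize
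\[
\Phi(z)=f(y_k)+\ve g{z-y_k}+\psi(z)+\frac{n\theta}2\|z-z_k\|_v^2 .
\]
The vector $z_{k+1}$ is obtained from $z_k$ by copying one random coordinate of $\tilde z$. Let $\Exp_k$ be the expectation over this coordinate. Then
\begin{align*}
\Exp_k[f(x_{k+1})]&\leq f(y_k)+\theta\ve g{\tilde z-z_k}+\frac{n\theta^2}2\|\tilde z-z_k\|_v^2,\\
\Exp_k[\hat\psi_{k+1}]&=(1-\theta)\hat\psi_k+\theta\psi(\tilde z).
\end{align*}
We add these relations and use $\theta(y_k-z_k)=(1-\theta)(x_k-y_k)$ together with the convexity of $f$. This gives $\Exp_k[\hat F_{k+1}]\leq(1-\theta)\hat F_k+\theta\Phi(\tilde z)$. By strong convexity of $\Phi$ and convexity of $f$,
\[
\Phi(\tilde z)\leq F(u)+\frac{n\theta}2\big(\|z_k-u\|_v^2-\|\tilde z-u\|_v^2\big)=F(u)+\frac{n^2\theta}2\big(\|z_k-u\|_v^2-\Exp_k\|z_{k+1}-u\|_v^2\big).
\]
Therefore
\[
\Exp_k\Big[\frac{\hat F_{k+1}-F(u)}{\theta_k^2}+\frac{n^2}2\|z_{k+1}-u\|_v^2\Big]\leq\frac{1-\theta_k}{\theta_k^2}(\hat F_k-F(u))+\frac{n^2}2\|z_k-u\|_v^2 .
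\]
By~\eqref{eq:theta}, these inequalities telescope to the result.
\end{proof}

The next lemma bounds the loss caused by early iterations and by restarts.

\begin{lemma}\label{l:nondeg}
Under Assumption~\ref{ass:lasso}, there is $c>0$ such that for all $\theta,\theta'\in[0,1/n]$, $\rho\in\R^m$ and $s\in\R^{2m}$,
\[
\max_i\|Q_i\rho\|\geq c\|\rho\|,\qquad\max_{i,j}\|ZM_j(\theta')M_i(\theta)s\|\geq c\|s\|,\qquad\max_i\|M_i(\theta)s\|\geq c\|s\| .
\]
\end{lemma}
\begin{proof}
By compactness, it suffices to show that each left side vanishes only at the origin. The first one does because $m\geq2$.

Suppose that the second one vanishes. By the first claim, the two components of $M_i(\theta)s$ sum to zero for every $i$. That is,
\[
\eta+\omega(\theta)(1-\theta)w=\big(1+\omega(\theta)(\tfrac1n-\theta)\big)P_i\eta\qquad\text{for all }i.
\]
The left side lies on every line $\R a_i$, so it is zero. Then $P_i\eta=0$ for all $i$. It follows that $\eta=0$, $w=0$ and $s=0$. Finally, if the third left side vanishes, so does the second.
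\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:escape}]
There are four steps. We estimate the growth of the $p$th moment over short segments, and we reach a state where the regularizer is negligible. We then combine the segments and conclude by optional stopping, as in the classical ruin problem.

\medskip
\emph{Step 1: Growth over a segment.}
By compactness, the ratio of the two sides of~\eqref{eq:expanding} is bounded below by a constant larger than one. Replacing $T$ by a multiple, we may assume that $T\geq2$ and that this ratio is at least $4$.

A segment of consecutive iterations is called \emph{regular} if it consists of $T$ iterations of one run, all with local index $k\geq k_0$ and none among the last two of the run. The integer $k_0$ is chosen below. A segment is \emph{irregular} if it is one of the following:
\begin{itemize}
\item a single iteration that is not the last of its run;
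\item the last two iterations of a run;
\item a run of length one.
\end{itemize}
Let $s$ and $s'$ be the states before and after a segment. By~\eqref{eq:dyn}, $s'=\mathcal Ms+d$, where the matrix $\mathcal M$ depends only on the indices drawn in the segment and on its position. There is $C_1\geq1$, depending only on $A$, $\lambda$ and $T$, such that $\|\mathcal M\|\leq C_1$ and $\|d\|\leq C_1$.

In the rest of this step, expectations are conditional on the past of the segment. Since $\theta_k\to0$, we can fix $k_0$ such that $\Exp\|\mathcal Ms\|^p\geq3\|s\|^p$ on regular segments. By Lemma~\ref{l:nondeg}, there is $\kappa\in(0,1)$ such that $\Exp\|\mathcal Ms\|^p\geq2\kappa\|s\|^p$ on irregular ones. For a run of length one, this uses $s=(\rho,0)$ and $\mathcal Ms=(Q_i\rho,0)$.

Minkowski's inequality gives $(\Exp\|s'\|^p)^{1/p}\geq(\Exp\|\mathcal Ms\|^p)^{1/p}-C_1$. Hence there is $B_0\geq1$ such that, whenever $\|s\|\geq B_0$,
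\begin{equation}\label{eq:segment}
\Exp\|s'\|^p\geq\begin{cases}2\|s\|^p&\text{on a regular segment,}\\ \kappa\|s\|^p&\text{on an irregular segment.}\end{cases}
\end{equation}
We set
\[
k_1=k_0+T+1,\qquad c_1=(\kappa/2)^{2k_1},\qquad B_1=\big((B_0^p+2)/c_1\big)^{1/p}.
\]
None of these constants depends on $b$ or on the schedule.

\medskip
\emph{Step 2: Reaching the level $B_1$.}
Let $j$ be as in Lemma~\ref{l:xhat}, and let $g=|\nabla_jf(\hat x)|-\lambda_j>0$. Take $k\geq n$ and suppose that $K_0\geq2k+3$. Consider the event that the first $2k+1$ indices are all equal to $1$, except for $i_k=j$.

On this event $x_l=z_l=\hat x$ for $1\leq l\leq k$. Iteration $k$ gives $|z_{k+1}^j|=g/(n\theta_k)\geq gk/(2n)$ and $x_{k+1}^j=n\theta_kz_{k+1}^j$. Each iteration $l=k+1,\dots,2k$ leaves $z^j$ unchanged and multiplies $z^j-x^j$ by $1-\theta_l\leq1-1/(3k)$. So
\[
|x_{2k+1}^j|\geq(1-e^{-1/3})\frac{gk}{2n}.
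\]
The vector $x_{2k+1}$ is supported on $\{1,j\}$. Therefore
\[
\|s_{2k+1}\|\geq\|Q_1\rho_{2k+1}\|\geq|x_{2k+1}^j|\,\|Q_1a_j\|-\|b\| ,
\]
and the right side tends to infinity with $k$ because $Q_1a_j\neq0$.

Fix $k$ such that it is at least $B_1$, and set $u_0=2k+1$. From now on we condition on this event, which has probability $n^{-u_0}$. The state $s_{u_0}$ is then a fixed vector that does not depend on the schedule.

\medskip
\emph{Step 3: Combining the segments.}
Choose $\bar K_0\geq u_0+2$ such that $(\kappa/2)^{k_1/\bar K_0}\geq2^{-1/(2T)}$. Cut the iterations from time $u_0$ onwards into segments with endpoints $u_0<u_1<\cdots$, using as many regular segments as possible in each run. At most $k_1$ iterations per run then belong to irregular segments.

Let $W_l$ be the product of the factors $2$ and $\kappa$ of~\eqref{eq:segment} over the first $l$ segments. Since the schedule is $\bar K_0$-long and $u_0\leq\bar K_0$, the interval $[u_0,u_l)$ meets at most $2+(u_l-u_0)/\bar K_0$ runs. The number $I_l$ of its iterations that lie in irregular segments is thus at most $k_1(2+(u_l-u_0)/\bar K_0)$. Consequently,
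\begin{equation}\label{eq:W}
W_l\geq\kappa^{I_l}2^{(u_l-u_0-I_l)/T}\geq(\kappa/2)^{I_l}2^{(u_l-u_0)/T}\geq c_12^{(u_l-u_0)/(2T)} .
\end{equation}

\emph{Step 4: Optional stopping.}
Let $D\geq\|s_{u_0}\|$ and $B=3D+2\lambda$. Let $\ell$ be the first index with $u_\ell-u_0\geq2Tp\log_2B$. Let $\sigma$ be the minimum of $\ell$ and of the first $l$ such that $\|s_{u_l}\|\notin[B_0,B)$. By~\eqref{eq:segment}, the process $Y_l=\|s_{u_l}\|^p/W_l$, stopped at $\sigma$, is a submartingale. We bound $Y_\sigma$ with~\eqref{eq:W} in each of the three possible cases.
\begin{itemize}
\item If $\|s_{u_\sigma}\|<B_0$, then $Y_\sigma\leq B_0^p/c_1$.
\item If $B_0\leq\|s_{u_\sigma}\|<B$, then $\sigma=\ell$ and $Y_\sigma\leq1/c_1$.
\item If $\|s_{u_\sigma}\|\geq B$, then $\sigma\geq1$ and $\|s_{u_\sigma}\|\leq C_1(B+1)$, so $Y_\sigma\leq(2C_1B)^p/c_1$.
\end{itemize}
Since $\Exp[Y_\sigma]\geq Y_0\geq(B_0^p+2)/c_1$, the third case has probability at least $(2C_1B)^{-p}$. In that case, with $t=u_\sigma$,
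\[
3D+2\lambda\leq\|s_t\|\leq2\|\rho_t\|+\|\eta_t\|\leq2\|\eta_{t-1}\|+2\lambda+\|\eta_t\| .
\]
So $\|\eta_{t-1}\|\geq D$ or $\|\eta_t\|\geq D$. Moreover $t\leq u_0+2Tp\log_2B+T$. Removing the conditioning of Step~2 costs the constant factor $n^{-u_0}$, and the proposition follows.
\end{proof}

\end{document}
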